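\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nnz}{\mathrm{nnz}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\en}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\ip}[2]{\operatorname{Re}\langle #1,#2\rangle}

\title{Rows, Columns or Entries:\\ Faster Randomized Iterations for Ridge Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The randomized Kaczmarz (RK) and Gauss-Seidel (RGS) methods solve ridge regression by reading a whole row $X^i$, or a whole column $X_{(j)}$, of the data matrix in each step. Hefny, Needell and Ramdas derived their convergence rates, and later work lowered the total cost by acceleration and by sampling single entries. This paper gives a linearly convergent variant in which every entry is read at its own rate. Let $\gamma^2=\sigma_{\min}^2(X)+\lambda$, and choose any $\nu_{ij}$ for which the matrix $(|X_{ij}|^2/\nu_{ij}^2)$ has spectral norm at most one. Up to logarithmic factors, the method spends $1+\min\{\|X^i\|,\|X_{(j)}\|,\nu_{ij}\}/\gamma$ operations on the nonzero entry $(i,j)$. One consequence is a total cost of $\widetilde O(\nnz+\|X\|_{4/5}/\gamma)$, where the quasi-norm is taken entrywise. The general bound is never worse, up to logarithms, than those of RK, RGS, their accelerated versions, or the entry-sampling methods of Gupta--Sidford and Carmon--Jin--Sidford--Tian. On explicit families it is nearly linear in the input size while all of those bounds are polynomially larger.
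\end{abstract}

\section{Introduction}

Randomized row and column iterations are among the simplest solvers for large linear systems. Strohmer and Vershynin \cite{SV} proved a linear rate for randomized Kaczmarz (RK), which reads one \textit{row} of the matrix at a time. Leventhal and Lewis \cite{LL} did the same for randomized Gauss-Seidel (RGS), which reads one \textit{column}. Hefny, Needell and Ramdas \cite{HNR} carried both analyses over to ridge regression,
\[
\min_\beta\ \|y-X\beta\|^2+\lambda\|\beta\|^2 ,
\]
with a real or complex $m\times n$ matrix $X$. Their rates favor columns if $m>n$ and rows if $m<n$.

A rate per iteration is only part of the cost. RK reads every entry of a row equally often, however small the entry is, and RGS does the same within a column. Entry-sampling methods \cite{GS,CJST} read small entries less often, at the price of noise that has to be controlled. This paper asks how rarely each entry can be read without losing the accelerated linear rate.

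\paragraph{Contribution}
Our main result, Theorem~\ref{thm:main}, improves the total arithmetic cost that follows from \cite[Theorem~1]{HNR} and from its successors, with the error measured in the same norms. Suppose entry $(i,j)$ is sampled at rate $\nu_{ij}$, and put $B_{ij}=|X_{ij}|^2/\nu_{ij}^2$. Controlling the total variance of a step calls for bounds on the row sums and column sums of $B$. We show that a bound on the \textit{spectral norm} of $B$ is enough, although it allows those sums to be polynomially large. Moreover, any entry may instead be read together with its row or its column, if that is cheaper. Particular choices of $\nu$ recover or sharpen the earlier bounds, and another gives the cost
\[
\widetilde O\Big(\nnz+\Big(\sum_{i,j}|X_{ij}|^{4/5}\Big)^{5/4}\Big/\sqrt{\sigma_{\min}^2(X)+\lambda}\Big).
\]

\paragraph{Paper Outline}
Section~\ref{sec:old} recalls the existing algorithms and their costs. Section~\ref{sec:new} presents the new variant and proves its convergence. Section~\ref{sec:rates} chooses the sampling rates and compares the resulting bounds with the earlier ones. Section~\ref{sec:ex} works out two families on which the improvement is polynomial.

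\section{Randomized Algorithms for Ridge Regression}\label{sec:old}

\paragraph{Notation}
The $i$th row and $j$th column of $X$ are $X^i$ and $X_{(j)}$, and we assume that none of them is zero. The set of nonzero positions is $\cS$, and $\nnz=|\cS|$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $\|\cdot\|_p$ for the \textit{entrywise} $\ell_p$ (quasi-)norm and $\|z\|_A^2=z^*Az$. Put
\[
\Sigma'=X^*X+\lambda I_n,\qquad K'=XX^*+\lambda I_m .
\]
The ridge solution satisfies $\Sigma'\beta^\circ=X^*y$, and $\beta^\circ=X^*\alpha^\circ$ if $K'\alpha^\circ=y$. Let $\sigma_1$ be the smallest of the $\min(m,n)$ singular values of $X$. As is usual for accelerated methods, we assume that a number $\gamma>0$ is known with
\[
\lambda\le\gamma^2\le\sigma_1^2+\lambda .
\]
If $\lambda>0$ one can always take $\gamma=\sqrt\lambda$. We also allow $\lambda=0$ when $X$ has full rank. Comparisons between methods use $\gamma^2=\sigma_1^2+\lambda$.

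Costs are counted in exact arithmetic, with elementary functions and uniform random numbers at unit cost. The symbols $\lesssim$ and $\asymp$ hide absolute constants, and $\widetilde O$ hides logarithmic factors.

\subsection{RK, RGS and their accelerated versions}

RK and RGS are randomized coordinate descent on a system $A\theta=f$, with $A=K'$ and $A=\Sigma'$ respectively. If $\mu(A)$ is the smallest eigenvalue of $A$, then \cite[Theorem~1]{HNR} states that
\[
\E\|\theta_t-\theta^\circ\|_A^2\le\Big(1-\frac{\mu(A)}{\operatorname{tr}A}\Big)^t\|\theta_0-\theta^\circ\|_A^2 .
\]
Here $\mu(A)$ equals $\sigma_1^2+\lambda$ for the smaller of the two systems and $\lambda$ for the larger. A step costs as much as the number of nonzeros it reads. The expected work to reduce the error by a constant factor is therefore of order
\begin{equation}\label{eq:plain}
T_{\rm RK}=\sum_{(i,j)\in\cS}\frac{\|X^i\|^2+\lambda}{\mu(K')},\qquad
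T_{\rm RGS}=\sum_{(i,j)\in\cS}\frac{\|X_{(j)}\|^2+\lambda}{\mu(\Sigma')} .
\end{equation}
Csiba and Richt\'arik \cite{CR} compared the two methods in this way, and showed that for sparse data either can win regardless of the shape of $X$.

Lee and Sidford \cite{LS} gave an accelerated coordinate descent with sparse steps. With the square-root sampling of \cite{AQRY,NS}, each term of \eqref{eq:plain} is replaced by its square root:
\begin{equation}\label{eq:acc}
T_{\rm ARK}=\sum_{(i,j)\in\cS}\sqrt{\frac{\|X^i\|^2+\lambda}{\mu(K')}},\qquad
T_{\rm ARGS}=\sum_{(i,j)\in\cS}\sqrt{\frac{\|X_{(j)}\|^2+\lambda}{\mu(\Sigma')}} .
\end{equation}

\subsection{Methods that sample entries}

Gupta and Sidford \cite{GS} and Carmon, Jin, Sidford and Tian \cite{CJST} combine entry sampling with variance reduction. For regression with strong convexity $\gamma^2$, their costs are, up to logarithms (see \cite[Table~3]{CJST}),
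\begin{align}
T_{\rm GS}&=\nnz+\frac{\nnz^{2/3}}{\gamma}\Big(\|X\|_F\sum_i\|X^i\|_1\|X^i\|\Big)^{1/3},\label{eq:GS}\\
T_{\rm CJST}&=\nnz+\frac{\sqrt{\nnz}}{\gamma}\max\{L_r,L_c\},\qquad
L_r^2=\sum_i\|X^i\|_1^2,\quad L_c^2=\sum_j\|X_{(j)}\|_1^2 .\label{eq:CJST}
\end{align}
Entry sampling has also been used to build preconditioners for ridge regression \cite{BKKS}.

A separate line of work exploits leverage scores or the decay of the singular values \cite{AKK,DS}. Those bounds are not comparable with ours in general. For instance, the bound of Derezi\'nski and Sidford \cite{DS} can be much smaller for dense matrices with decaying spectrum, but it always contains a term $\min(m,n)^2$. See \cite[Section~2.4]{Simons} for the open questions about sparse matrices in that line.

\section{A Variant of RK and RGS that Samples Entries}\label{sec:new}

Set $(Y,f,\theta)=(X,X^*y,\beta)$ if $m\ge n$, and $(Y,f,\theta)=(X^*,y,\alpha)$ if $m<n$. In both cases we solve $A\theta=f$ with $A=Y^*Y+\lambda I\succeq\gamma^2I$. Given an initial guess $\theta_0$, we use a rescaled form of the augmented system of \cite{IZ}:
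\[
Mz=b,\qquad
M=\begin{pmatrix}\gamma I&Y\\-Y^*&\delta I\end{pmatrix},\quad
z=\begin{pmatrix}z'\\z''\end{pmatrix},\quad
b=\begin{pmatrix}0\\(f-A\theta_0)/\gamma\end{pmatrix},\quad
\delta=\frac\lambda\gamma\le\gamma .
\]
Its solution is $z^\circ=(-Y(\theta^\circ-\theta_0)/\gamma,\ \theta^\circ-\theta_0)$.

Each of the $N=m+n$ indices $v$ of $M$ stands for a row or a column of $X$. Accordingly, let $\omega_v$ be $(\|X^i\|^2+\gamma^2)^{1/2}$ or $(\|X_{(j)}\|^2+\gamma^2)^{1/2}$, and put
\[
W=\sum_v\omega_v,\qquad J=\lceil\log_2(W/\gamma)\rceil\ge1 .
\]
Row $v$ of $M$ has norm at most $\omega_v$, so $\|M\|\le W$. Also $2\le N\le W/\gamma$.

Call rates $\nu_{ij}\in(0,\infty]$, $(i,j)\in\cS$, \textit{admissible} if
\begin{equation}\label{eq:adm}
\|B\|\le1,\qquad\text{where } B_{ij}=|X_{ij}|^2/\nu_{ij}^2 \text{ on $\cS$ and $B_{ij}=0$ elsewhere.}
\end{equation}
A nonzero entry $(i,j)$ joins two indices $u,v$ of $M$. Put $\bar\nu_{uv}=\bar\nu_{vu}=\nu_{ij}+\gamma$. The entry is \textit{sampled} if $\bar\nu_{uv}<\min\{\omega_u,\omega_v\}$, and \textit{exact} otherwise. Let $\cN_v$ be the set of indices joined to $v$ by sampled entries.

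The algorithm keeps a stored value $h_{vu}$ of $z_u$ for each $v$ and each $u\in\cN_v$. It represents its iterate as a sum $z=x^{(0)}+\dots+x^{(J)}$ of vectors with weights and decay rates
\[
c_0=1,\quad a_0=0,\qquad c_k=1/J,\quad a_k=2^k\gamma\quad(1\le k\le J).
\]
Note that $W\le a_J<2W$. All variables start at zero, and the estimate at time $t$ is $\theta_t=\theta_0+z''(t)$. Between events, $x^{(k)}$ decays according to $\dot x^{(k)}=-a_kx^{(k)}$. Events of two kinds occur on independent Poisson clocks. Below, $C_0\ge1$ is an absolute constant fixed in the proof.

\begin{enumerate}
\item \textit{Row or column update} at $v$, at rate $C_0J\omega_v$. For $u\in\cN_v$, draw independent Bernoulli variables $\chi_u$ with means $p_{vu}=\bar\nu_{vu}/\omega_v$. Estimate the $v$th residual by
\begin{equation}\label{eq:est}
\hat r_v=\sum_{u\notin\cN_v}M_{vu}z_u+\sum_{u\in\cN_v}M_{vu}\Big(h_{vu}+\frac{\chi_u}{p_{vu}}(z_u-h_{vu})\Big)-b_v ,
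\end{equation}
and set
\begin{equation}\label{eq:upd}
x^{(k)}_v\leftarrow x^{(k)}_v-\frac{c_k\,\hat r_v}{C_0J\omega_v}\qquad(0\le k\le J).
\end{equation}
\item \textit{Refresh} of a pair $(v,u)$ with $u\in\cN_v$, at rate $\bar\nu_{vu}$. Set $h_{vu}\leftarrow z_u$.
\end{enumerate}

Several ingredients are borrowed. The estimator \eqref{eq:est} is of SAGA type \cite{SAGA}. Poisson clocks are used as in continuized acceleration \cite{Even}. Memory vectors with geometrically spaced decay rates, and the analysis of their noise in the frequency domain, appear in Yarotsky's corner gradient descent \cite{Yar}.

\subsection{Computation and Convergence}

The cost of the method is governed by
\[
T(\nu)=\sum_{(i,j)\in\cS}\Big(1+\frac{\min\{\|X^i\|,\ \|X_{(j)}\|,\ \nu_{ij}\}}{\gamma}\Big).
\]

\begin{theorem}\label{thm:main}
There are absolute constants $C_0,C$ such that, for all admissible rates $\nu$ and all $t\ge0$,
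\begin{align*}
\E\|\beta_t-\beta^\circ\|_{\Sigma'}^2&\le C\,(W/\gamma)^{9/2}\,e^{-\gamma t/34}\,\|\beta_0-\beta^\circ\|_{\Sigma'}^2&&\text{if }m\ge n,\\
\E\|\alpha_t-\alpha^\circ\|_{K'}^2&\le C\,(W/\gamma)^{9/2}\,e^{-\gamma t/34}\,\|\alpha_0-\alpha^\circ\|_{K'}^2&&\text{if }m<n.
\end{align*}
With $T=T(\nu)$, the expected cost per unit of time is $O(J^2\gamma T)$, and $W/\gamma\le2T$. Hence the expected squared error is reduced by a factor $\varepsilon\in(0,1)$ at an expected total cost of
\[
O\big(T\,\log^2(2T)\,\log(2T/\varepsilon)\big).
\]
\end{theorem}

When $m<n$, the primal estimate satisfies $\|X^*\alpha_t-\beta^\circ\|\le\|\alpha_t-\alpha^\circ\|_{K'}$. The theorem replaces one global choice between rows and columns by a separate choice for each entry:
\begin{quote}
Read each entry with its row, with its column, or on its own, whichever has the lowest rate.
\end{quote}

The proof reduces mean-square stability to a bound on a nonnegative matrix of noise gains. This reduction is a form of the mean-square small-gain argument of control theory \cite{LuS,BF}. The main step is to bound that matrix under \eqref{eq:adm}. We state the two estimates needed as claims, finish the proof of the theorem, and then prove the claims.

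\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textit{Cost.} As in \cite{LS}, we avoid full vector operations by rescaling. We store $\tilde x^{(k)}=e^{a_kt}x^{(k)}$, which is constant between events, so any $z_u$ can be read in $O(J)$ operations.

For exact entries we use the orientation technique of \cite{KKPS}. Let each exact entry be \textit{owned} by its endpoint with smaller $\omega$, breaking ties arbitrarily. For every $v$ and $k$, store the sum of $M_{vu}\tilde x_u^{(k)}$ over the exact entries at $v$ that are owned by the other endpoint $u$. Also store $\sum_{u\in\cN_v}M_{vu}h_{vu}$. Then evaluating \eqref{eq:est} requires reading only the diagonal entry, the entries owned by $v$, and those with $\chi_u=1$. After \eqref{eq:upd}, the stored sums are repaired by visiting the entries owned by $v$.

To draw the set $\{u:\chi_u=1\}$, group the probabilities $p_{vu}\in[\gamma/W,1]$ into $O(J)$ dyadic ranges, and use geometric skipping with rejection in each range. This takes expected time $O(J+\sum_up_{vu})$. So if $v$ owns $k_v$ entries, its update costs $O(J(1+k_v+\sum_up_{vu}))$ in expectation. A refresh costs $O(J)$, and the next event is drawn in $O(1)$ time from an alias table. Multiplying by the clock rates, the expected cost per unit of time is
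\[
\lesssim J^2\Big(W+\sum_{\text{entries }\{u,v\}}\min\{\omega_u,\omega_v,\bar\nu_{uv}\}\Big)\le J^2(W+\gamma T).
\]
By \eqref{eq:adm}, $\nu_{ij}\ge|X_{ij}|$, so the term $(i,j)$ of $\gamma T$ is at least $\gamma+|X_{ij}|$. Each $\omega_v$ is at most the sum of $\gamma+|X_{ij}|$ over the nonzero entries at $v$. Hence $W\le2\gamma T$. Setup and output cost $O(\nnz+NJ)$.

\medskip\noindent\textit{The mean flow.} Subtract $z^\circ$ from $x^{(0)}$ and $z^\circ_u$ from each $h_{vu}$, keeping the same names. The state $\xi=(x,h)$ then follows the same algorithm with $b=0$. Its initial value $\xi_0$ has $x^{(0)}=-z^\circ$, $x^{(k)}=0$ for $k\ge1$, and $h_{vu}=-z_u^\circ$. Given the state, $\hat r_v$ has mean $(Mz)_v$. Since the $\chi_u$ are independent,
\begin{equation}\label{eq:q}
\E\big[|\hat r_v|^2\,\big|\,\xi\big]\le\omega_v\,q_v(\xi),\qquad
q_v(\xi):=\frac{|(Mz)_v|^2}{\omega_v}+\sum_{u\in\cN_v}\frac{|M_{vu}|^2}{\bar\nu_{vu}}\,|z_u-h_{vu}|^2 .
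\end{equation}
The expected drift of the state is the linear system
\begin{equation}\label{eq:flow}
\dot x^{(k)}=-a_kx^{(k)}-c_kMz,\qquad \dot h_{vu}=\bar\nu_{vu}(z_u-h_{vu}).
\end{equation}
We call it the mean flow and write $\Phi_t$ for its solution operator. Put
\[
\rho=\gamma/34,\qquad \en{x}^2=\sum_{k=0}^J\|x^{(k)}\|^2/c_k .
\]
Since $\sum_kc_k=2$, we have $\|z\|^2\le2\en x^2$.

\begin{claim}\label{clm:flow}
Along the mean flow, $e^{-6Wt}\en{x(0)}^2\le\en{x(t)}^2\le2e^{-2\rho t}\en{x(0)}^2$, and
\[
\int_0^\infty e^{\rho t}\Big(\gamma\en{x(t)}^2+J\sum_{k=1}^Ja_k\|x^{(k)}(t)\|^2\Big)dt\le34\,\en{x(0)}^2 .
\]
\end{claim}

Since $\bar\nu_{vu}\ge\gamma>\rho$, all coordinates of $\Phi_t\xi$ are then $O(e^{-\rho t})$, and the integrals below converge. Let $\iota_v$ be the state with $x^{(k)}=c_ke_v$ and $h=0$. An update at $v$ moves the state along $\iota_v$. The effect of such a move on later noise at $u$ is measured by
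\[
G_{uv}=\int_0^\infty e^{\rho t}q_u(\Phi_t\iota_v)\,dt\ \ge0 .
\]
The matrix $G$ does not depend on $C_0$.

\begin{claim}\label{clm:gain}
If $\nu$ is admissible, then $\|G\|\le C_1J$ for an absolute constant $C_1\ge1$.
\end{claim}

\noindent\textit{A Lyapunov function.} Take $C_0=8C_1$ and define
\[
w=\frac{136}{C_0J}\sum_{l\ge0}\Big(\frac{4G^\top}{C_0J}\Big)^l\mathbf 1 .
\]
By Claim~\ref{clm:gain} the series converges, and
\begin{equation}\label{eq:w}
w\ge0,\qquad\|w\|\lesssim\sqrt N,\qquad 68+2(G^\top w)_v=\tfrac12C_0Jw_v .
\end{equation}
Writing $x(t)$ for the $x$-part of $\Phi_t\xi$, define the quadratic form
\[
Q(\xi)=\int_0^\infty e^{\rho t}\Big(\gamma\en{x(t)}^2+2\sum_vw_vq_v(\Phi_t\xi)\Big)dt .
\]
The events apply linear maps from a fixed finite set at constant rates. So the second moments of the random state $\xi_t$ are finite, and $\frac{d}{dt}\E Q(\xi_t)=\E\,\cL Q(\xi_t)$, where $\cL$ is the generator of the process.

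A jump $\Delta$ changes $Q$ by a term linear in $\Delta$, plus $Q(\Delta)$. The linear terms and the decay between events add up to the derivative of $Q$ along the mean flow. By the definition of $Q$, that derivative is
\[
-\rho Q(\xi)-\gamma\en x^2-2\sum_vw_vq_v(\xi).
\]
It remains to bound the terms $Q(\Delta)$.

For updates, $\iota_v$ has $\en x^2=2$, so Claim~\ref{clm:flow} and \eqref{eq:w} give $Q(\iota_v)\le\frac12C_0Jw_v$. By \eqref{eq:q}, updates at $v$ contribute at most
\[
C_0J\omega_v\cdot\frac{\omega_vq_v(\xi)}{(C_0J\omega_v)^2}\cdot Q(\iota_v)\le\tfrac12w_vq_v(\xi).
\]
For refreshes, consider the state whose only nonzero coordinate is $h_{vu}=1$. Its mean flow has $x=0$ and $h_{vu}=e^{-\bar\nu_{vu}t}$. Hence refreshes of $(v,u)$ contribute
\[
\bar\nu_{vu}|z_u-h_{vu}|^2\cdot\frac{2w_v|M_{vu}|^2}{\bar\nu_{vu}(2\bar\nu_{vu}-\rho)}
\le\frac43\,w_v\frac{|M_{vu}|^2}{\bar\nu_{vu}}|z_u-h_{vu}|^2 .
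\]
Summed over $u\in\cN_v$, this is at most $\frac43w_vq_v(\xi)$. Because $\frac12+\frac43<2$, we obtain $\cL Q\le-\rho Q$, and so
\begin{equation}\label{eq:decay}
\E Q(\xi_t)\le e^{-\rho t}Q(\xi_0).
\end{equation}

\noindent\textit{Returning to the original norms.} Claim~\ref{clm:flow} gives $Q(\xi)\ge\gamma\en x^2/(6W)\ge\gamma\|z\|^2/(12W)$.

To bound $Q(\xi_0)$, follow the mean flow from $\xi_0$. Claim~\ref{clm:flow} gives $\int_0^\infty e^{\rho t}\|z\|^2dt\lesssim\|z^\circ\|^2/\gamma$. By \eqref{eq:flow}, $h_{vu}(t)$ is $-e^{-\bar\nu_{vu}t}z_u^\circ$ plus the convolution of $z_u$ with $\bar\nu_{vu}e^{-\bar\nu_{vu}t}$. Young's inequality and $\bar\nu_{vu}\ge\gamma$ therefore give
\[
\int_0^\infty e^{\rho t}|z_u-h_{vu}|^2dt\lesssim\int_0^\infty e^{\rho t}|z_u|^2dt+\frac{|z_u^\circ|^2}{\gamma}.
\]
Moreover, $|(Mz)_v|^2/\omega_v\le\omega_v\|z\|^2$, and $|M_{vu}|^2/\bar\nu_{vu}\le\bar\nu_{vu}\le\omega_v$ for $u\in\cN_v$. Thus $\int_0^\infty e^{\rho t}q_v\,dt\lesssim\omega_v\|z^\circ\|^2/\gamma$, and $Q(\xi_0)\lesssim\sqrt N\,(W/\gamma)\|z^\circ\|^2$.

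By \eqref{eq:decay}, the expected squared Euclidean error of $z(t)$ is $\lesssim(W/\gamma)^{5/2}e^{-\rho t}\|z^\circ\|^2$. Finally, $\|A\|\le W^2$ and $\|z^\circ\|^2\le2\|\theta_0-\theta^\circ\|_A^2/\gamma^2$, which gives the stated error bounds. The total cost follows by running to time $t=\rho^{-1}\log(C(W/\gamma)^{9/2}/\varepsilon)$.
\end{proof}

\subsection{Decay of the Mean Flow}

\begin{proof}[Proof of Claim~\ref{clm:flow}]
The Hermitian part of $M$ is $\operatorname{diag}(\gamma I,\delta I)$, so \eqref{eq:flow} gives
\[
\frac{d}{dt}\en x^2=-2\cD,\qquad \cD:=\gamma\|z'\|^2+\delta\|z''\|^2+J\sum_{k=1}^Ja_k\|x^{(k)}\|^2 .
\]
Since $\cD\le(2\gamma+a_J)\en x^2\le3W\en x^2$, the lower bound follows.

For the upper bounds we add a cross term, because $\delta$ may be small. Write $x^{(0)}=(x',x'')$ and $d=z-x^{(0)}$. Then
\begin{equation}\label{eq:d}
\|d\|^2\le J\sum_{k\ge1}\|x^{(k)}\|^2=\en x^2-\|x^{(0)}\|^2\le\cD/\gamma .
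\end{equation}
Let $P=\gamma YA^{-1}$ and $\varphi=\ip{x'}{Px''}$. From $A\succeq Y^*Y$ and $A\succeq\gamma^2I$ we get
\[
\|P\|\le1,\qquad\|PY^*\|\le\gamma,\qquad\|Y^*P-\gamma I\|=\|\gamma\lambda A^{-1}\|\le\delta .
\]
Since $\dot x^{(0)}=-Mz$,
\begin{align*}
\dot\varphi&=-\ip{\gamma z'+Yz''}{Px''}+\ip{x'}{P(Y^*z'-\delta z'')}\\
&\le-\gamma\ip{z''}{x''}+2(\gamma\|z'\|+\delta\|z''\|)\|x^{(0)}\|\\
&\le-\gamma\|x^{(0)}\|^2+(3\gamma\|z'\|+2\delta\|z''\|+\gamma\|d\|)\|x^{(0)}\| .
\end{align*}
The last step uses $\ip{z''}{x''}=\|x^{(0)}\|^2+\ip{d}{x^{(0)}}-\ip{z'}{x'}$. By Cauchy--Schwarz, \eqref{eq:d} and $\delta\le\gamma$, the last bracket is at most $\sqrt{14\gamma\cD}$. Using \eqref{eq:d} again,
\[
\dot\varphi\le-\tfrac\gamma2\|x^{(0)}\|^2+7\cD\le-\tfrac\gamma2\en x^2+8\cD .
\]
Put $V=\en x^2+\varphi/8$. As $|\varphi|\le\frac12\en x^2$, we have
\[
\tfrac{15}{16}\en x^2\le V\le\tfrac{17}{16}\en x^2,\qquad \dot V\le-\cD-\tfrac{\gamma}{16}\en x^2 .
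\]
Hence $\dot V\le-2\rho V$, which gives the pointwise upper bound. Also $\frac{d}{dt}(e^{\rho t}V)\le-e^{\rho t}(\cD+\frac\gamma{32}\en x^2)$, and integrating gives the integral bound.
\end{proof}

\subsection{Propagation of the Sampling Noise}

\begin{proof}[Proof of Claim~\ref{clm:gain}]
We take Laplace transforms on the line $s=-\rho/2+\mathrm i\tau$. In this proof, $\int$ without limits means $\frac1{2\pi}\int_{\mathbb R}d\tau$. Plancherel's theorem reads $\int_0^\infty e^{\rho t}|\phi(t)|^2dt=\int|\hat\phi(s)|^2$. On this line $|s|\ge\rho/2$, and
\begin{equation}\label{eq:sa}
|s+a|^2=|s|^2+a^2-\rho a\ge|s|^2+a^2/2\qquad\text{if $a=0$ or $a\ge\gamma$.}
\end{equation}
Define
\[
H(s)=\sum_{k=0}^J\frac{c_k}{s+a_k},\qquad\psi(s)=\min\{|s|,W\}.
\]
By \eqref{eq:sa}, $|H(s)|\le2/|s|$.

\medskip\noindent\textit{An energy bound.} Start the mean flow at $x^{(k)}=c_kg$, $h=0$, for an arbitrary vector $g$. Then $(s+a_k)\hat x^{(k)}=c_k(g-M\hat z)$. Summing over $k$ gives $\hat z=H\,(g-M\hat z)$, and so $(I+HM)(g-M\hat z)=g$. As $g$ is arbitrary, $I+HM$ is invertible. With $F=(I+HM)^{-1}$ and $Z=HF$, we have
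\[
\hat x^{(k)}=\frac{c_k}{s+a_k}Fg,\qquad\hat z=Zg,\qquad MZ=I-F .
\]
The integral bound of Claim~\ref{clm:flow} now yields
\[
\int\frac1J\sum_{k=1}^J\frac{a_k}{|s+a_k|^2}\,\|Fg\|^2\le68\|g\|^2 .
\]
Since $\gamma/68\le\psi\le W$, for every $s$ there is a $k\ge1$ with $\psi\le a_k\le136\psi$. For this $k$ we have $a_k/|s+a_k|^2\gtrsim\psi/|s|^2$. Therefore
\begin{equation}\label{eq:energy}
\int\frac{\psi}{|s|^2}\|Fg\|^2\lesssim J\|g\|^2,\qquad
\int\psi\|Zg\|^2\lesssim J\|g\|^2,\qquad
\int\psi\|Z^*g\|^2\lesssim J\|g\|^2 .
\end{equation}
The second bound follows from the first and $|H|\le2/|s|$. For the third, let $\Theta=\operatorname{diag}(I,-I)$. Then $M^*=\Theta M\Theta$, so $Z(s)^*=\Theta Z(\bar s)\Theta$, and both the line and $\psi$ are invariant under conjugation.

Write $G=G^{\rm res}+G^{\rm ent}$, according to the residual term and the sum over entries in \eqref{eq:q}.

\medskip\noindent\textit{Noise from sampling rows and columns.} We have $G^{\rm res}_{uv}=\omega_u^{-1}\int|(MZ)_{uv}|^2$. The rows and columns of $MZ$ satisfy bounds with opposite weights:
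\begin{equation}\label{eq:two}
\sum_v\int\psi\,|(MZ)_{uv}|^2\lesssim J\omega_u^2,\qquad
\sum_u\int\psi^{-1}|(MZ)_{uv}|^2\lesssim J .
\end{equation}
The first is the third bound of \eqref{eq:energy} with $g=M^*e_u$. For the second, $MZ=I-F$ and $\|M\|\le W$ give
\[
\psi^{-1}\|MZe_v\|^2\le
\begin{cases}
2/|s|+2\psi|s|^{-2}\|Fe_v\|^2&\text{if }|s|\le W,\\
\psi\|Ze_v\|^2&\text{if }|s|>W.
\end{cases}
\]
The integral of $1/|s|$ over $|s|\le W$ is $\lesssim1+\log(W/\rho)\lesssim J$, and \eqref{eq:energy} bounds the other terms. This proves \eqref{eq:two}.

For nonnegative vectors $\ell,r$, Cauchy--Schwarz and \eqref{eq:two} now give
\[
\sum_{u,v}\ell_uG^{\rm res}_{uv}r_v\le
\Big(\sum_{u,v}\frac{\ell_u^2}{\omega_u^2}\int\psi|(MZ)_{uv}|^2\Big)^{1/2}
\Big(\sum_{u,v}r_v^2\int\psi^{-1}|(MZ)_{uv}|^2\Big)^{1/2}
\lesssim J\|\ell\|\|r\| .
\]
Since $G^{\rm res}$ is nonnegative, $\|G^{\rm res}\|\lesssim J$.

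\medskip\noindent\textit{Noise from sampling entries.} Let $\bar B_{ul}=|M_{ul}|^2/\bar\nu_{ul}^2$ for $l\in\cN_u$, and $\bar B_{ul}=0$ otherwise. Up to the order of the two blocks, $\bar B$ is entrywise at most $\left(\begin{smallmatrix}0&B\\B^\top&0\end{smallmatrix}\right)$. The spectral norm is monotone on nonnegative matrices, so $\|\bar B\|\le1$.

Along the mean flow from $\iota_v$, the transform of $z_l-h_{ul}$ is $\frac{s}{s+\bar\nu_{ul}}Z_{lv}$. By \eqref{eq:sa} and $\bar\nu_{ul}\le W$,
\[
\frac{\bar\nu_{ul}|s|^2}{|s+\bar\nu_{ul}|^2}\le2\min\{|s|,\bar\nu_{ul}\}\le2\psi .
\]
Consequently
\[
G^{\rm ent}_{uv}=\sum_{l\in\cN_u}\bar B_{ul}\int\frac{\bar\nu_{ul}|s|^2}{|s+\bar\nu_{ul}|^2}|Z_{lv}|^2\le2(\bar B\Gamma)_{uv},
\qquad\text{where }\Gamma_{lv}:=\int\psi|Z_{lv}|^2 .
\]
By the last two bounds of \eqref{eq:energy}, every column sum and every row sum of $\Gamma$ is $\lesssim J$. Hence $\|\Gamma\|\lesssim J$, and $\|G^{\rm ent}\|\le2\|\bar B\|\|\Gamma\|\lesssim J$.
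\end{proof}

The last step explains why \eqref{eq:adm} suffices. A single round of sampling may increase the \textit{sum} of the coordinate variances by a large factor. However, neither the sampling ($\bar B$) nor the mean flow ($\Gamma/J$) increases the \textit{Euclidean norm} of the vector of variances by more than a constant factor.

\section{Choosing the Sampling Rates}\label{sec:rates}

Put $R_i=\sum_j|X_{ij}|^{2/3}$ and $S_j=\sum_i|X_{ij}|^{2/3}$.

\begin{claim}\label{clm:rates}
Each choice in the table below is admissible, can be computed in $O(\nnz)$ operations, and satisfies $T(\nu)\le\nnz+L/\gamma$.
\begin{center}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|c|l|l|}
\hline
&$\nu_{ij}$&$L$\\\hline
(a)&$|X_{ij}|^{4/5}\,\|X\|_{4/5}^{1/5}$&$\|X\|_{4/5}$\\\hline
(b)&$|X_{ij}|^{2/3}(R_iS_j)^{1/4}$&$\big(\sum_i\|X^i\|_{2/3}\big)^{1/2}\big(\sum_j\|X_{(j)}\|_{2/3}\big)^{1/2}$\\\hline
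(c)&$(|X_{ij}|\,\|X\|_F)^{1/2}$&$\sum_{(i,j)\in\cS}\big(\|X\|_F\|X^i\|\,|X_{ij}|\big)^{1/3}$\\\hline
(d)&$\infty$&$\sum_{(i,j)\in\cS}\min\{\|X^i\|,\|X_{(j)}\|\}$\\\hline
\end{tabular}
\end{center}
If $\gamma^2=\sigma_1^2+\lambda$, the best of these four choices satisfies
\[
T(\nu)\le2\min\{T_{\rm RK},\,T_{\rm RGS},\,T_{\rm ARK},\,T_{\rm ARGS},\,T_{\rm GS},\,T_{\rm CJST}\}.
\]
\end{claim}

\begin{proof}
(a) Here $B_{ij}^2=|X_{ij}|^{4/5}/\|X\|_{4/5}^{4/5}$, so $\|B\|\le\|B\|_F=1$. Also $\sum\nu_{ij}=\|X\|_{4/5}$.

(b) Here $B_{ij}=|X_{ij}|^{2/3}/\sqrt{R_iS_j}$. For real vectors $\ell,r$, Cauchy--Schwarz gives
\[
\sum_{i,j}\ell_iB_{ij}r_j\le\Big(\sum_{i,j}\ell_i^2\frac{|X_{ij}|^{2/3}}{R_i}\Big)^{1/2}\Big(\sum_{i,j}r_j^2\frac{|X_{ij}|^{2/3}}{S_j}\Big)^{1/2}=\|\ell\|\|r\| .
\]
In the same way, $\sum\nu_{ij}\le(\sum_iR_i^{3/2})^{1/2}(\sum_jS_j^{3/2})^{1/2}=L$. A vector $x$ with $k$ nonzeros has $\|x\|_{2/3}\le\sqrt k\|x\|_1$. Hence $\sum_i\|X^i\|_{2/3}\le\sqrt{\nnz}\,L_r$, and likewise for columns. It follows that
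\begin{equation}\label{eq:gm}
L\le\sqrt{\nnz}\,\sqrt{L_rL_c},
\end{equation}
and so $T(\nu)\le T_{\rm CJST}$.

(c) Here $B_{ij}=|X_{ij}|/\|X\|_F$, so $\|B\|_F=1$. The value of $L$ comes from $\min\{\|X^i\|,\nu_{ij}\}\le\|X^i\|^{1/3}\nu_{ij}^{2/3}$. H\"older's inequality gives $L\le\nnz^{2/3}(\|X\|_F\sum_i\|X^i\|\|X^i\|_1)^{1/3}$, so $T(\nu)\le T_{\rm GS}$.

(d) Here $B=0$. Each term of $T_{\rm ARK}$ is at least $1$, since $K'_{ii}\ge\mu(K')$. It is also at least $\|X^i\|/\gamma$, since $\mu(K')\le\gamma^2$. Thus $T(\nu)\le2T_{\rm ARK}\le2T_{\rm RK}$. The argument for columns is the same.
\end{proof}

Even the weakened form \eqref{eq:gm} replaces the maximum in \eqref{eq:CJST} by a geometric mean. In choice (a), $L$ depends only on the list of magnitudes of the entries, and not on where they are placed.

We do not prove a lower bound, but a larger exponent in (a) would have a strong consequence for dense systems. For $4/5<p\le2$, an $n\times n$ matrix has $\|X\|_p\le n^{2/p-1/2}\|X\|$. A cost of $\widetilde O(\nnz+\|X\|_p/\sigma_1)$ would therefore solve every dense system with condition number up to $n^{5/2-2/p}$ in $\widetilde O(n^2)$ operations. We know of no such algorithm.

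\section{Examples}\label{sec:ex}

We evaluate the bounds analytically on two families of $n\times n$ matrices. In both we assume $\sigma_1^2\le\lambda$, as holds for instance when $X$ is singular, so that $\gamma\asymp\sqrt\lambda$.

\paragraph{A sparse matrix with a dense border}
Let $n=k^5$ and $\lambda=n^{3/5}$. Every row and column contains between one and three \textit{large} entries, of modulus $\sqrt n$. The remaining positions in the first $k$ rows and the first $k$ columns have modulus $1$, and all other entries vanish. Then all row and column norms are $\asymp\sqrt n$, and
\[
\nnz\asymp n^{6/5},\qquad\|X\|_F\asymp n,\qquad\sum_i\|X^i\|_1\|X^i\|\asymp n^2,\qquad L_r\asymp L_c\asymp n^{11/10}.
\]
Take $\nu_{ij}=3\sqrt n$ on the large entries and $\nu_{ij}=2(nk)^{1/4}$ on the others. The first part of $B$ has row and column sums at most $1/3$. The second has Frobenius norm at most $1/2$. So $\nu$ is admissible, and $\sum\nu_{ij}\asymp n^{3/2}$ gives $T(\nu)\asymp\nnz$.

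The spectral form of \eqref{eq:adm} is essential here. If the row sums of $B$ had to be at most $1$, each of the first $k$ rows would contain at least $n/2-3$ entries with $\nu_{ij}\ge\sqrt{n/2}$. This would force $T(\nu)\gtrsim n^{7/5}$.

\paragraph{A dense matrix with decaying entries}
Let $\lambda=n^{-2}$, and suppose that the $l$th largest modulus in every row and column is $\asymp l^{-2}$. The signs and positions are arbitrary. Then $\nnz=n^2$, and every row and column has $\ell_2$, $\ell_1$ and $\ell_{2/3}$ size $\asymp1$. Choice (b) has $L\asymp n$, so again $T(\nu)\asymp\nnz$.

Table~\ref{tbl} substitutes these values into \eqref{eq:plain}--\eqref{eq:CJST}.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}
\hline
Bound&Dense border&Decaying entries\\\hline
RK or RGS \cite{HNR}&$n^{8/5}$&$n^4$\\
Accelerated RK or RGS \cite{AQRY,NS}&$n^{7/5}$&$n^3$\\
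Gupta--Sidford \cite{GS}&$n^{3/2}$&$n^{17/6}$\\
Carmon--Jin--Sidford--Tian \cite{CJST}&$n^{7/5}$&$n^{5/2}$\\\hline
Theorem~\ref{thm:main}&$n^{6/5}$&$n^2$\\
Input size $\nnz$&$n^{6/5}$&$n^2$\\\hline
\end{tabular}
\caption{Bounds on total cost, omitting constants and logarithmic factors.}\label{tbl}
\end{table}

\section{Conclusion}

The convergence theory of RK and RGS for ridge regression extends to a method in which each entry of the matrix has its own reading rate. The only condition on these rates is a spectral norm bound. Up to logarithmic factors, the resulting cost is at most that of the row, column and entry methods in \eqref{eq:plain}--\eqref{eq:CJST}, and it can be polynomially smaller than all of them at once. The gain is in total arithmetic work rather than in the number of iterations. The constants have not been optimized, and we have not studied the method experimentally or in finite precision.

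\end{document}
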